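# Persistent flight and stall speed of Cucker–Smale flocks with weak repulsion on a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which speeds can survive as $t\to\infty$ in the spherical Cucker–Smale model of Choi, Kwon and Seo, with $N\ge3$ agents, attraction $\sigma_a>0$, repulsion $\sigma_r>0$ and no propulsion. Alignment by parallel transport acts as friction on every flock that does not lie on a great circle. We prove that for $\sigma_r\le\sigma_a/4$ an open set of initial data nevertheless flies forever, in single file. If $\sigma_r/\sigma_a$ is below a constant that depends on $\sigma_a$ and the communication weight but not on $N$, there is a sharp stall speed $\omega_c$. The distribution of the terminal speed then has support exactly $\{0\}\cup[\omega_c,\infty)$, and
$$\omega_c^2=\frac{N-2}{2}\Big(\sigma_a+\sqrt{\sigma_a(\sigma_a-\sigma_r)}\Big)+O(\sigma_r)$$
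uniformly in $N$. The proof identifies the positions in a file with the zeros of an Ince polynomial of order $N$, and computes its transverse stiffness from the Ince operator of order $N-4$.

## 1. Introduction

In the Cucker–Smale model [7], each agent relaxes its velocity toward those of the others. In Euclidean space the mean velocity is conserved, so a flock can travel at any speed. On a manifold, velocities are compared by parallel transport [9], and this conservation law is lost. Asymptotic alignment has been proved in many settings, most recently under bounded curvature with bonding forces [3]. However, a flock at rest is also aligned.

On the sphere, Ahn, Ha and Shim [2] proved for a thermodynamic version of the model that either the velocities decay to zero or the agents approach a common great circle. The second alternative has been seen numerically on the sphere, in contrast with the hyperboloid; see [1].

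Choi, Kwon and Seo [5] combined alignment with the attractive–repulsive control of Li and Spong [10]. Their system is
$$
\begin{aligned}
\dot x_j&=v_j,\qquad j=1,\dots,N,\\
\dot v_j&=-|v_j|^2x_j+\frac1N\sum_{k}\psi_{jk}\big(R_{x_k\to x_j}v_k-v_j\big)+\frac1N\sum_{k\ne j}\sigma_{jk}\big(x_k-\langle x_j,x_k\rangle x_j\big),
\end{aligned}\tag{1.1}
$$
where $x_j\in\mathbb S^2$, $v_j\in T_{x_j}\mathbb S^2$, and
$$R_{y\to x}v=v-\frac{\langle x,v\rangle}{1+\langle x,y\rangle}(x+y),\qquad \psi_{jk}=\psi(|x_j-x_k|),\qquad \sigma_{jk}=\sigma_a-\frac{\sigma_r}{|x_j-x_k|^2}.$$
Antipodal pairs contribute no alignment term. We always assume
$$N\ge3,\quad \sigma_a,\sigma_r>0,\quad \psi\in C^1([0,2]),\quad \psi'\le0,\quad\psi(2)=0,\quad\psi'(2)<0.\tag{1.2}$$
The phase space $\mathcal M\subset(T\mathbb S^2)^N$ consists of the states with distinct positions. The energy is
$$\mathcal E=\frac1{2N}\sum_j|v_j|^2+\mathcal E_C,\qquad \mathcal E_C=\frac1{2N^2}\sum_{j<k}\big(\sigma_a|x_j-x_k|^2-\sigma_r\log|x_j-x_k|^2\big).$$

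It is reported in [5], on the basis of simulations, that the agents stop in all but a few special cases, and a boost term is added to keep them moving. The revised version [6] bounds from below the friction caused by holonomy and proves exponential settling near nondegenerate minimizers of $\mathcal E_C$. The only moving solutions without dissipation are uniform rotations along a great circle [5, 6]. To our knowledge, their stability has not been determined. We therefore ask:

*Without a boost, which terminal speeds occur with positive probability?*

**Definition 1.1.** A *file* is a critical point of $\mathcal E_C$ that lies on a great circle. We describe it by the angles $\theta_1,\dots,\theta_N$ of the agents on that circle. A *flight* of this file with speed $\omega>0$ is a solution
$$x_j(t)=Q\big(\cos(\theta_j+\omega t),\ \sin(\theta_j+\omega t),\ 0\big)^T,\qquad Q\in SO(3).$$
The flight is *attracting* if, for every $\varepsilon>0$, its initial state has a neighborhood in $\mathcal M$ from which every solution converges exponentially to a flight of the same file with speed in $(\omega-\varepsilon,\omega+\varepsilon)$.

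By Lemma 2.2 below, the speeds $|v_j(t)|$ of any solution have a common limit.

**Definition 1.2.** This limit is the *terminal speed* $\omega_\infty$. We write $\Omega_\infty$ for the set of $\omega\ge0$ such that, for every $\varepsilon>0$, the initial data with $|\omega_\infty-\omega|<\varepsilon$ have positive Lebesgue measure in $\mathcal M$.

Thus $\Omega_\infty$ is the smallest closed set that contains the terminal speed of almost every solution. Our main results are the following.

**Theorem 1.** *Assume (1.2).*

*(i) If $N\ge4$ or $\sigma_r<3\sigma_a$, then $\omega_\infty=0$ on a nonempty open set of initial data, and $\Omega_\infty\cap(0,\omega_*)=\emptyset$ for some $\omega_*>0$.*

*(ii) Let $\sigma_r\le\sigma_a/4$. Up to rotation and relabelling, $\mathcal E_C$ has a unique minimizer among configurations on a great circle. It lies in an arc of length less than $\pi/2$, and we call it the **short file**. Almost every solution with $\omega_\infty>0$ converges, modulo rotations, to a flight of the short file. All sufficiently fast flights of the short file are attracting. In particular, $\omega_\infty>0$ on a nonempty open set of initial data.*

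**Theorem 2.** *Assume (1.2). There are $\gamma_0\in(0,1/4]$ and $C>0$, depending only on the function $\psi/\sqrt{\sigma_a}$, with the following property. For every $N\ge3$ and $0<\sigma_r\le\gamma_0\sigma_a$, there is $\omega_c>0$ such that:*

*(i) the flight of the short file with speed $\omega$ is linearly unstable for $0<\omega<\omega_c$ and attracting for $\omega>\omega_c$;*

*(ii) $\Omega_\infty=\{0\}\cup[\omega_c,\infty)$;*

*(iii)*
$$\Big|\omega_c^2-\frac{N-2}{2}\Big(\sigma_a+\sqrt{\sigma_a(\sigma_a-\sigma_r)}\Big)\Big|\le C\sigma_r .$$

**Remark 1.3.**

1. Theorem 1(ii) covers the values $N=6$, $\sigma_a=1$, $0<\sigma_r\le0.2$ simulated in [5], so stopping is not almost sure there. For $N=6$ and $\sigma_a=1$, the stall speed tends to $2$ as $\sigma_r\to0$.
2. In the setting of Theorem 2, almost every solution with $\mathcal E(0)-\min\mathcal E_C<\omega_c^2/2$ has $\omega_\infty=0$. Robust flight thus needs an energy per agent of order $N$.
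3. In the plane, the stability of a moving flock can be deduced from that of its shape at rest [4]. Here the short file is a saddle point of $\mathcal E_C$, and the motion stabilizes it.

The mechanism is as follows. Curvature pulls an agent of speed $\omega$ back toward the common great circle with stiffness $\omega^2$, while repulsion tends to buckle the file. The first effect also compresses the bands of self-propelled particles in [16]. The second is familiar from the zigzag transition of ion chains [8]. The difficulty is that parallel transport adds a nonsymmetric force proportional to $\omega$. Near $\omega_c$ its norm can grow like $\sqrt N$, while the relevant spectral gap stays of order one.

We overcome this with exact algebra. Stieltjes' electrostatic argument [17, §6.7] leads to Ince polynomials, whose relation to spin Hamiltonians is known [18, 19]. Proposition 3.3 is an analogue, for their zeros, of the spectral identities for zeros of classical polynomials in [11].

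Section 2 reduces the problem to two polynomials. Section 3 describes the files and proves Theorem 1. Section 4 contains the estimates that are uniform in $N$ and the proof of Theorem 2. Section 5 is a summary.

**Notation.**

- Rescaling time replaces $(\sigma_a,\sigma_r,\psi,\omega)$ by $(1,\sigma_r/\sigma_a,\psi/\sqrt{\sigma_a},\omega/\sqrt{\sigma_a})$. From now on $\sigma_a=1$ and $\sigma_r=\gamma$, and we put $\kappa=\gamma(N-1)/(2N)$.
- On $\mathbb C^N$ we use $(z,w)=\frac1N\sum_jz_j\overline{w_j}$ and the associated norm $\|\cdot\|$. We put $\mathbf 1=(1,\dots,1)$ and $\mathcal H=\mathbf 1^\perp$.
- We write $\theta_{jk}=\theta_j-\theta_k$. Expressions such as $\cos\theta$ and $w\sin\theta$ are understood componentwise.
- The angles of a file are normalized by $\frac1N\sum_je^{i\theta_j}=r\ge0$, and we put $g=Nr/\gamma$.

## 2. Elementary properties of the flights and their linearization

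We first recall what we need from [5, Theorem 1 and Section 2] and [6, Theorem 1(ii)].

**Proposition 2.1** ([5, 6]). *Every solution of (1.1) starting in $\mathcal M$ exists for all $t\ge0$, stays in a compact subset of $\mathcal M$, and satisfies*
$$\dot{\mathcal E}=-\frac1{2N^2}\sum_{j,k}\psi_{jk}|R_{x_k\to x_j}v_k-v_j|^2 .$$
*A solution defined on $\mathbb R$ with constant energy is either a critical point of $\mathcal E_C$ at rest or a flight.*

**Lemma 2.2.** *For every solution, the speeds $|v_j(t)|$ have a common limit $\omega_\infty$. If $\omega_\infty>0$, the limit set consists of flights with speed $\omega_\infty$.*

*Proof.* The limit set is compact, connected and invariant, and $\mathcal E$ is constant on it. By Proposition 2.1, at each of its points the agents have a common speed and the configuration is critical for $\mathcal E_C$. The values of $\mathcal E_C$ on the limit set form an interval of critical values, which is a single point by Sard's theorem. Hence the common speed is constant on the limit set. ∎

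Distinct points of the equator form a file exactly when the tangential forces vanish, that is,
$$\frac12\sum_{k\ne j}\cot\frac{\theta_{jk}}2=g\sin\theta_j,\qquad j=1,\dots,N.\tag{2.1}$$
Let $a(s)=\psi(2|\sin\frac s2|)$ and $b(s)=a(s)\tan\frac s2$, with $b=0$ at odd multiples of $\pi$. Given a file, define
$$(Lz)_j=\frac1N\sum_ka(\theta_{jk})(z_j-z_k),\qquad (Sz)_j=\frac1N\sum_kb(\theta_{jk})(z_j+z_k),$$
$$(Az)_j=\sum_{k\ne j}\frac{z_j-z_k}{4\sin^2(\theta_{jk}/2)},\qquad (Hz)_j=\frac1N\sum_{k\ne j}\Big(\cos\theta_{jk}+\frac{\gamma}{4\sin^2(\theta_{jk}/2)}\Big)(z_j-z_k),$$
and
$$(Kz)_j=\frac1N\sum_{k\neq j}\sigma_{jk}(z_k-z_j\cos\theta_{jk})=\frac\gamma N(Az)_j+(z,\mathbf 1)-(r\cos\theta_j+\kappa)z_j.\tag{2.2}$$
The matrices $L,A,H,K$ are real symmetric, and $L,S,H$ take values in $\mathcal H$. Up to a positive factor, $H$ and $-K$ are the Hessians of $\mathcal E_C$ along and across the equator.

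Force balance and the identity $\tan\frac{\theta_{jk}}2\,(e^{i\theta_j}+e^{i\theta_k})=-i(e^{i\theta_j}-e^{i\theta_k})$ give
$$Ke^{\pm i\theta}=0,\qquad K\mathbf 1=1-\kappa-r\cos\theta,\qquad Se^{i\theta}=-iLe^{i\theta}.\tag{2.3}$$

**Lemma 2.3.** *The vector field of (1.1) is $C^1$ on $\mathcal M$. With longitudes $\theta_j+\omega t+\phi_j$ and latitudes $z_j$, its linearization at a flight is*
$$\ddot\phi+L\dot\phi+H\phi=0,\qquad \ddot z+L\dot z+(\omega^2+\omega S-K)z=0.\tag{2.4}$$

*Proof.* Regularity is in question only at antipodal pairs. With $y=x_j+x_k$, we have
$$\psi_{jk}R_{x_k\to x_j}v_k=\psi\big(\sqrt{4-|y|^2}\big)\Big(I-\frac{2yy^T}{|y|^2}\Big)v_k .$$
As $y\to0$, the matrix multiplying $v_k$ is $O(|y|^2)$ and its derivative is $O(|y|)$. It is therefore $C^1$.

Reflection in the equator decouples $\phi$ from $z$. On the equator, the longitudes $\varphi_j$ satisfy
$$\ddot\varphi_j=-\frac1N\sum_{k\ne j}\Big[a(\varphi_j-\varphi_k)(\dot\varphi_j-\dot\varphi_k)+\sin(\varphi_j-\varphi_k)-\frac\gamma2\cot\frac{\varphi_j-\varphi_k}2\Big],$$
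which gives the first equation. The third Cartesian component of (1.1) is a linear combination of the third components of the $x_k$ and $v_k$. We evaluate its coefficients on the flight, where $\langle x_j,v_k\rangle/(1+\langle x_j,x_k\rangle)=\omega\tan(\theta_{jk}/2)$, and obtain the second equation. ∎

Put
$$P(\lambda)=\lambda^2+\lambda L+\omega^2+\omega S-K .$$
By (2.3),
$$P(\lambda)e^{i\theta}=(\lambda^2+\omega^2)e^{i\theta}+(\lambda-i\omega)Le^{i\theta}.\tag{2.5}$$
Also $L\mathbf 1=H\mathbf 1=0$. For $\omega>0$ we may therefore define real polynomials $\Delta_\parallel$ and $\Delta_\omega$ by
$$\det(\lambda^2+\lambda L+H)=\lambda^2\Delta_\parallel(\lambda),\qquad \det P(\lambda)=(\lambda^2+\omega^2)\Delta_\omega(\lambda).$$
We call the flight *linearly unstable* if $\Delta_\parallel\Delta_\omega$ has a root with positive real part.

**Proposition 2.4.** *(i) The initial data whose solutions converge, modulo rotations, to a linearly unstable flight form a null set.*

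*(ii) If all roots of $\Delta_\parallel\Delta_\omega$ have negative real part, then the flight is attracting.*

*Proof.* Three distinct points of $\mathbb S^2$ span at least a plane, so $SO(3)$ acts freely on $\mathcal M$. Hence (1.1) induces a $C^1$ vector field on the manifold $\mathcal M/SO(3)$, and flights become equilibria.

In the rotating frame, the tangent space to the group orbit of a flight is invariant under (2.4) and carries the eigenvalues $0,\pm i\omega$. The characteristic polynomial at the reduced equilibrium is thus $\lambda\Delta_\parallel(\lambda)\Delta_\omega(\lambda)$.

(i) We apply the center-stable manifold theorem [15, Theorem III.7] to the reduced time-one map. Each linearly unstable equilibrium has a neighborhood $U$ such that the points whose forward iterates all stay in $U$ lie in a submanifold of positive codimension. Countably many such neighborhoods cover all these equilibria.

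Preimages of null sets under the time-one map, which is a local diffeomorphism, are null. The same holds for the submersion $\mathcal M\to\mathcal M/SO(3)$. This proves (i).

(ii) Varying $\omega$ gives a regular curve of reduced equilibria. The zero eigenvalue is simple, and all other eigenvalues have negative real part. Under these conditions, the principle of normal stability [14, Theorem 2.1] says that the equilibrium is stable and that every nearby solution $y(t)$ converges exponentially to an equilibrium $y_\infty$. By the implicit function theorem, $y_\infty$ lies on the curve.

Take a smooth local section $\varsigma$ and write the original solution as $Q(t)\varsigma(y(t))$. Then $\dot Q=Q\,\Xi(y(t))$ for a $C^1$ map $\Xi$ with values in $\mathfrak{so}(3)$. The derivative of $Q(t)e^{-t\Xi(y_\infty)}$ decays exponentially, so this matrix converges exponentially to some $Q_\infty$. Hence the solution converges exponentially to the flight $Q_\infty e^{t\Xi(y_\infty)}\varsigma(y_\infty)$. ∎

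## 3. Ince polynomials and the structure of the files

For an integer $n\ge0$, let $\mathcal T_n$ be the span of the functions $e_m(s)=e^{ims}$ with $m=-\frac n2,-\frac n2+1,\dots,\frac n2$. A nonzero element of $\mathcal T_n$ has at most $n$ zeros modulo $2\pi$. The *Ince operator*
$$I_nq=q''-2g\sin s\,q'+ng\cos s\,q$$
preserves $\mathcal T_n$, because
$$I_ne_m=-m^2e_m+g\big(\tfrac n2-m\big)e_{m+1}+g\big(\tfrac n2+m\big)e_{m-1}.\tag{3.1}$$
For $g>0$ this tridiagonal matrix has nonzero entries next to the diagonal, so its eigenspaces are one-dimensional.

**Lemma 3.1.** *For $g\geq0$, the eigenvalues $\mu_0\ge\dots\ge\mu_n$ of $I_n$ on $\mathcal T_n$ are real, and*
$$gn-\tfrac n4\le\mu_0\le gn,\qquad \mu_k\le g(n-2)\quad(k\ge1).$$
*If $g\ge n/2$, then also $gn+\frac n4\le-\mu_n\le gn+\frac n2$.*

*Proof.* Let $J_1,J_2,J_3$ be the Hermitian spin matrices of spin $n/2$. Each has the simple eigenvalues $-\frac n2,\dots,\frac n2$, and $J_1^2+J_2^2+J_3^2=\frac n2(\frac n2+1)$. By (3.1), a diagonal change of basis turns $I_n$ into $2gJ_1-J_3^2$.

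The upper bounds for the $\mu_k$ follow from $J_3^2\ge0$ and the min–max principle. On the unit eigenvectors of $J_1$ with eigenvalues $\pm n/2$, both $J_2^2$ and $J_3^2$ have expectation $n/4$. This gives the lower bounds for $\mu_0$ and $-\mu_n$. Finally,
$$J_3^2-2gJ_1\le\tfrac n2\big(\tfrac n2+1\big)-J_1^2-2gJ_1\le gn+\tfrac n2\qquad\text{if }g\ge n/2 .\qquad∎$$

**Lemma 3.2.** *For a file, let $p(s)=\prod_k\sin\frac{s-\theta_k}2$ and $\eta=\frac{N^2}4+\gamma g^2$. Then $I_Np=-\eta p$, and the diagonal entries of $A$ satisfy*
$$3A_{jj}=\eta-\tfrac14+(N-2)g\cos\theta_j-g^2\sin^2\theta_j.\tag{3.2}$$
*Up to rotation there are finitely many files. If $r>0$, the set of angles is invariant under $s\mapsto-s$.*

*Proof.* Expanding the logarithm of the product and using (2.1), we find
$$p(\theta_j+\epsilon)=p'(\theta_j)\,\epsilon\,\big(1+\alpha_j\epsilon+\beta_j\epsilon^2+\cdots\big),\tag{3.3}$$
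where
$$\alpha_j=g\sin\theta_j,\qquad\beta_j=\tfrac12(\alpha_j^2-A_{jj})-\tfrac1{24}.$$
Hence $I_Np\in\mathcal T_N$ vanishes at every $\theta_j$, so it is a multiple of $p$. Since $p$ is proportional to $e_{N/2}-Nr\,e_{N/2-1}+\cdots$, formula (3.1) shows that the factor is $-N^2/4-gNr=-\eta$. The coefficient of $\epsilon$ in $I_Np+\eta p=0$ gives
$$6\beta_j-4\alpha_j^2+(N-2)g\cos\theta_j+\eta=0,$$
which is (3.2).

If $g=0$, then $p''=-N^2p/4$ and the file is a regular polygon. Otherwise $g$ is a root of $\det(I_N+N^2/4+\gamma g^2)$, a polynomial in $g$ of degree $2N+2$. Each positive root determines $p$ up to a factor, so there are finitely many files. Since $I_N$ commutes with $s\mapsto-s$, we also have $p(-s)=\pm p(s)$ when $g>0$. ∎

Let $\mathcal F=\operatorname{span}\{\mathbf 1,\cos\theta,\sin\theta\}$, which has dimension three.

**Proposition 3.3.** *For every file, $K$ preserves $\mathcal F$ and has the eigenvalues $0,0,1-\kappa$ there. For $N\ge4$, its restriction to $\mathcal F^\perp$ is similar to*
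$$\frac\gamma{2N}\big(I_{N-4}+\eta-N+1\big)\quad\text{on }\mathcal T_{N-4}.$$

*Proof.* The first claim follows from (2.3). For $q\in\mathcal T_{N-4}$, put $z_j=q(\theta_j)/p'(\theta_j)$. The function $q/p$ is $2\pi$-periodic and is $O(e^{-2|\operatorname{Im}s|})$ at infinity. Thus the residues of $e^{ims}q/p$ in a period strip sum to zero for $m=0,\pm1$, which says that $z\in\mathcal F^\perp$. The map $q\mapsto z$ is injective and both spaces have dimension $N-3$, so it is an isomorphism.

The residues of $q(s)\big/\big(4p(s)\sin^2\frac{s-\theta_j}2\big)$ also sum to zero. Computing the residue at $\theta_j$ from (3.3), we obtain
$$-\sum_{k\ne j}\frac{z_k}{4\sin^2(\theta_{jk}/2)}=\frac{\frac12q''-\alpha_jq'+(\alpha_j^2-\beta_j+\frac1{12})q}{p'}\Big|_{s=\theta_j}.$$
Adding $A_{jj}z_j$ and using (3.2) gives
$$2p'(\theta_j)(Az)_j=\big[q''-2g\sin s\,q'+(\eta+(N-2)g\cos s)q\big]_{s=\theta_j}.$$
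Now use (2.2), with $(z,\mathbf 1)=0$ and $r\cos\theta_j+\kappa=\frac{\gamma}{2N}(2g\cos\theta_j+N-1)$. ∎

We next find the files that are stable along their own circle. The first test vector in the proof is a conformal variation, as in [6].

**Proposition 3.4.** *Let $\gamma\le1/4$ and $r_\gamma=\frac12(1+\sqrt{1-\gamma})$. Up to rotation and relabelling, exactly one file has $H\ge0$, and it minimizes $\mathcal E_C$ on the equator. For this file, $H>0$ on $\mathcal H$, and*
$$|\theta_j|<\frac\pi4,\qquad1-\cos\theta_j<\frac\gamma r,\qquad \frac N4\le\eta-gN\le\frac N2,\qquad r_\gamma\le r\le r_\gamma+\frac\gamma N.\tag{3.4}$$

*Proof.* A minimizer of $\mathcal E_C$ on the equator exists and is a file with $H\ge0$. Consider any file with $H\ge0$.

∘ *Step 1: the centroid is large.* A direct computation gives
$$0\le(He^{i\theta},e^{i\theta})=r^2+\kappa-\tfrac12-\tfrac12|(e^{2i\theta},\mathbf 1)|^2 .$$
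Since $\kappa\le1/8$, we have $r>0$. By (2.3), $(K\mathbf 1,\cos\theta)=0$, which now gives $(\cos2\theta,\mathbf 1)=1-2\kappa$. Hence
$$r^2\ge(1-\kappa)(1-2\kappa)>\tfrac9{16}.$$
In particular, $x:=\gamma/r=N/g<1/3$.

∘ *Step 2: there is one cluster.* Lemma 3.1 gives $\eta\le gN+N/2$. With $c=\cos\theta_j$, formula (3.2) and $A_{jj}>0$ imply
$$1-c^2<x(1+c)+\frac xN\Big(\frac x2-2c\Big).$$
If $c\ge1/12$, this gives $1-c<x$, so $c>2/3$. If $c<1/12$, it gives $1-c^2<\frac{19}{54}+\frac c9$, so $c<-6/7$.

The first group of agents is nonempty because $r>0$. For $j$ and $k$ in different groups,
$$\cos\theta_{jk}<\frac{-12+\sqrt{65}}{21}<-\frac18,\qquad\text{so}\qquad \cos\theta_{jk}+\frac{\gamma}{4\sin^2(\theta_{jk}/2)}<0 .$$
If the second group were nonempty, its indicator vector would contradict $H\ge0$. Hence $1-\cos\theta_j<\gamma/r$ for all $j$.

∘ *Step 3: the value of $\eta$.* The angles are symmetric and have positive cosines, so $\prod_j(\zeta+e^{i\theta_j})$ has positive coefficients. Thus, up to a common factor, the coefficients of $p$ alternate in sign. In the basis $(-1)^{N/2-m}e_m$, the matrix $-I_N$ is irreducible with nonnegative off-diagonal entries, and $p$ is a positive eigenvector. The Perron–Frobenius theorem gives $\eta=-\mu_N$, and Lemma 3.1 gives the bounds for $\eta$.

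Since $\eta-gN=\frac{N^2}4\big(1-4r(1-r)/\gamma\big)$, these bounds read
$$\gamma\Big(1-\frac2N\Big)\le4r(1-r)\le\gamma\Big(1-\frac1N\Big).$$
As $r>1/2$, the bounds for $r$ follow. In particular $r>0.93$, so $1-\cos\theta_j<0.27$ and $|\theta_j|<\pi/4$.

∘ *Step 4: uniqueness.* On the convex set
$$\Big\{-\tfrac\pi4<\theta_1<\dots<\theta_N<\tfrac\pi4,\ \ \textstyle\sum_j\theta_j=0\Big\},$$
all the weights in the formula for $H$ are positive. Hence $\mathcal E_C$ has a positive definite Hessian there, and at most one critical point. ∎

**Proof of Theorem 1.** By Lemma 3.2, the flights of a given speed form a finite subset of $\mathcal M/SO(3)$. Limit sets are connected. By Lemma 2.2, every solution with $\omega_\infty>0$ therefore converges, modulo rotations, to a single flight.

(i) For every file, $K$ has a positive eigenvalue. For $N=3$, it is $1-\kappa=1-\gamma/3$. For $N\ge4$, Lemma 3.1 and Proposition 3.3 give an eigenvalue that is at least
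$$\frac\gamma{8N}\big((N-2)^2-(N-4)\big)>0 .$$
So none of the finitely many files minimizes $\mathcal E_C$ on $(\mathbb S^2)^N$. The initial data whose energy is less than the potential energy of every file form a nonempty open set, and $\omega_\infty=0$ on it.

For $\omega=0$, the symmetric matrix $P(\lambda)$ has a negative eigenvalue at $\lambda=0$ and is positive definite for large real $\lambda$. Thus $\det P$ has a positive root. By continuity of the roots and finiteness of the set of files, all flights with speed below some $\omega_*>0$ are linearly unstable. Proposition 2.4(i) completes the proof of (i).

(ii) The short file is the one in Proposition 3.4. For any other file, $H$ has a negative eigenvalue, and the argument just given produces a positive root of $\Delta_\parallel$. The flights of these files attract only a null set.

For the short file, $L$ and $H$ are positive definite on $\mathcal H$. Each root of $\Delta_\parallel$ solves $\lambda^2+(Lw,w)\lambda+(Hw,w)=0$ for some unit vector $w\in\mathcal H$, so it has negative real part.

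It remains to study $\Delta_\omega$ for large $\omega$. Let $M=L-iS$ and write $z=e^{i\theta}y$. Then
$$(Mz)_j=\sum_kc_{jk}(y_j-y_k),\qquad c_{jk}=c_{kj}=\frac{a(\theta_{jk})\,e^{i(\theta_j+\theta_k)/2}}{N\cos(\theta_{jk}/2)} .$$
If $Mz=mz$ with $z\neq0$, we multiply by $\overline{y_j}$ and sum to obtain
$$m\sum_je^{i\theta_j}|y_j|^2=\sum_{j<k}c_{jk}|y_j-y_k|^2 .$$
Unless $y$ is constant, both sums are nonzero and have arguments in $(-\pi/4,\pi/4)$, so $\operatorname{Re}m>0$. Hence the kernel of $M$ is spanned by $e^{i\theta}$. The range of $M$ lies in $\mathcal H$, which does not contain $e^{i\theta}$. So the eigenvalue $0$ is algebraically simple.

As $\omega\to\infty$, we have $P(i\omega+\zeta)/(i\omega)\to2\zeta+M$ locally uniformly in $\zeta$. By Hurwitz's theorem, $\det P$ has $N$ roots $i\omega-m/2+o(1)$, where $m$ runs over the eigenvalues of $M$. Their conjugates are the other $N$ roots. The root corresponding to $m=0$ is exactly $i\omega$, by (2.5). Thus all roots of $\Delta_\omega$ have negative real part for large $\omega$, and Proposition 2.4(ii) applies. ∎

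## 4. Uniform estimates and the stall speed

In this section $\gamma\le1/4$ and the file is the short one. Constants $C$ are independent of $N$, $\gamma$ and $\omega$, and so are all smallness conditions on $\gamma$. Put
$$\psi_*=\psi(\sqrt2)>0,\qquad \ell=\frac1N\sum_ka(\theta_k)\in[\psi_*,\psi(0)].$$
By (3.4),
$$|\theta_j|\le C\sqrt\gamma,\qquad\|S\|\le C\sqrt\gamma,\qquad(Lw,w)\ge\psi_*\|w\|^2\quad(w\in\mathcal H).\tag{4.1}$$
Let $K_0$ be the compression of $K$ to $\mathcal H$, and let $\Lambda$ be its largest eigenvalue. We set
$$T=\Lambda-K_0\ge0,\qquad\|w\|_T^2=((1+T)w,w).$$

**Lemma 4.1.** *The eigenvalue $\Lambda$ is simple, and*
$$(N-2)r-\frac\gamma2\le\Lambda\le(N-2)r .$$
*In particular $N/4\le\Lambda\le N$. The nonzero eigenvalues of $T$ are at least $3/4$.*

*Proof.* On $\mathcal F\cap\mathcal H$, the operator $K_0$ has rank at most one and trace $1-\kappa-(K\mathbf 1,\mathbf 1)=r^2$. Its eigenvalues there are $0$ and $r^2$. This settles $N=3$, since $r(1-r)\le\gamma/4$.

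For $N\ge4$, combine Proposition 3.3, Lemma 3.1 and the bounds for $\eta$ in (3.4). They place the largest eigenvalue on $\mathcal F^\perp$ in the stated interval and bound all the others by $(N-3)r$. Also $r^2\le(N-3)r$. The gap is therefore at least $r-\gamma/2>3/4$. ∎

The next estimate is the source of uniformity in $N$. The upper eigenvectors of $K_0$ concentrate near the middle of the file and oscillate rapidly, so they hardly feel $S$ or $L-\ell$.

**Proposition 4.2.** *For $w\in\mathcal H$,*
$$\|(L-\ell)w\|+\|Sw\|\le C\sqrt{\gamma/N}\,\|w\|_T .$$

*Proof.* ∘ *Step 1: concentration.* We square a skew kernel, as in the proof of Hilbert's inequality in [13]. Let $B_{jk}=\frac12\cot\frac{\theta_{jk}}2$ for $j\ne k$, and $B_{jj}=0$. Let
$$G_{jk}=\frac N4+\frac g2(\cos\theta_j+\cos\theta_k)\qquad\text{for all }j,k.$$
From (2.1) and $\cot u\cot v=1+\cot(u+v)(\cot u+\cot v)$, we get for $j\ne k$
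$$4(B^2)_{jk}=N-2+\cot\frac{\theta_{jk}}2\Big(2g\sin\theta_j-2g\sin\theta_k-2\cot\frac{\theta_{jk}}2\Big)=4G_{jk}+8A_{jk}.$$
Also $(B^2)_{jj}=\frac{N-1}4-A_{jj}$. Together with (3.2), these give
$$2A=B^2-G+\operatorname{diag}\big(\eta+(N-1)g\cos\theta_j-g^2\sin^2\theta_j\big).$$
Here $B^2\le0$, and $(Gw,w)=0$ for $w\in\mathcal H$. Using (2.2), $\eta\le gN+N/2$ and $\kappa\ge\gamma/4$, we obtain
$$(K_0w,w)\le\big(N-\tfrac32\big)r\|w\|^2-\frac{Nr^2}{2\gamma}\|w\sin\theta\|^2 .$$
By Lemma 4.1, $(N-\frac32)r\le\Lambda+1$. Therefore
$$\|\theta w\|\le C\sqrt{\gamma/N}\,\|w\|_T.\tag{4.2}$$

∘ *Step 2: oscillation.* Suppose $|f_j-f_k|\le|\theta_{jk}|$ for all $j,k$, and let $f_0$ be the projection of $f$ onto $\mathcal H$. Then $\|f_0\|^2\le C\gamma$, and (2.2) gives
$$(K_0f_0,f_0)\le\frac\gamma{2N^2}\sum_{j\ne k}\frac{|f_j-f_k|^2}{4\sin^2(\theta_{jk}/2)}\le C\gamma .$$
Since $A\ge0$, the spectrum of $K_0$ lies in $[-2,\Lambda]$. On this interval,
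$$(3+x)(\Lambda+1-x)=\Lambda+3+(x+2)(\Lambda-x)\ge\Lambda+3 .$$
Hence $(1+T)^{-1}\le(3+K_0)/(\Lambda+3)$. By the Cauchy–Schwarz inequality,
$$|(w,f)|\le\big((1+T)^{-1}f_0,f_0\big)^{1/2}\|w\|_T\le C\sqrt{\gamma/N}\,\|w\|_T.\tag{4.3}$$

∘ *Step 3: conclusion.* The functions $a$ and $b$ are Lipschitz on $[-\pi/2,\pi/2]$. Let $a_N(s)=\frac1N\sum_ka(s-\theta_k)$, and define $b_N$ in the same way. Then $a_N(0)=\ell$, and $b_N(0)=0$ by the symmetry of the file. We have
$$((L-\ell)w)_j=(a_N(\theta_j)-a_N(0))w_j-(w,a(\theta_j-\theta)),$$
$$(Sw)_j=(b_N(\theta_j)-b_N(0))w_j+(w,b(\theta_j-\theta)).$$
The first terms are bounded by (4.2) and the second terms by (4.3). ∎

We now remove the roots $\pm i\omega$ from $P$. Let $u=e^{i\theta}/r$, so that $(u,\mathbf 1)=1$ and, by (2.5), $(Pu,\mathbf 1)=\lambda^2+\omega^2$. For $w\in\mathcal H$, put
$$\chi(w):=(Pw,\mathbf 1)=-(Kw,\mathbf 1)=r(w,\cos\theta-1).$$
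By (3.4), $|\chi(w)|\le\gamma\|w\|$. The operator
$$\widetilde Pw=P\Big(w-\frac{\chi(w)}{\lambda^2+\omega^2}u\Big)$$
maps $\mathcal H$ to itself. By (2.5),
$$\widetilde P=\lambda^2+\lambda L+\omega^2+\omega S-K_0+F,\qquad Fw=\chi(w)\Big(\mathbf 1-u-\frac{Lu}{\lambda+i\omega}\Big).\tag{4.4}$$
This formula defines $\widetilde P$ for all complex $\lambda,\omega$ with $\lambda\ne-i\omega$, and
$$\|F\|\le C\gamma\big(1+|\lambda+i\omega|^{-1}\big).\tag{4.5}$$
Block elimination in $\mathbb C^N=\mathbb Cu\oplus\mathcal H$ gives $\det P=(\lambda^2+\omega^2)\det\widetilde P$. Thus
$$\Delta_\omega(\lambda)=\det\widetilde P\qquad(\omega>0,\ \lambda\ne-i\omega).$$

We write $d=\omega^2-\Lambda$ and, for real $d$, $d_\pm=\max(\pm d,0)$.

**Lemma 4.3.** *There is $C_1=C_1(\psi)$ such that the following holds for small $\gamma$. If $\omega>0$, $d\ge-1/2$, and $\lambda$ is a root of $\Delta_\omega$ with $\operatorname{Re}\lambda\ge0$, then*
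$$d_++|\lambda|\le C_1(d_-+\sqrt\gamma).$$

*Proof.* Write $\lambda=x+iy$. Since $\Delta_\omega$ is real, we may assume $y\ge0$, and then $|\lambda+i\omega|\ge\omega\ge1/2$. For a unit vector $w$ in the kernel of $\widetilde P$, the equation $(\widetilde Pw,w)=0$ reads
$$\lambda^2+\alpha\lambda+h-d_-+\beta=0,\tag{4.6}$$
where
$$\alpha=(Lw,w)\ge\psi_*,\qquad h=d_++(Tw,w),\qquad\beta=\omega(Sw,w)+(Fw,w).$$
By Proposition 4.2, (4.1) and (4.5),
$$|\beta|^2\le2\Lambda\|Sw\|^2+2d_+\|S\|^2+C\gamma^2\le C\gamma(1+h).$$
The imaginary part of (4.6) gives $|y|\le|\beta|/\psi_*$. The real part then gives
$$\psi_*x+h\le d_-+y^2+|\beta|\le d_-+C\sqrt\gamma\,(1+h).$$
For small $\gamma$, this implies $\psi_*x+h/2\le d_-+C\sqrt\gamma$. In particular $h$ is bounded, so $|y|\le C\sqrt\gamma$. The claim follows. ∎

Next we reduce $\det\widetilde P=0$ to a scalar equation. Put $\nu=\lambda^2+\ell\lambda+d$.

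**Lemma 4.4.** *Fix $c_0>0$, and let $\gamma$ be small in terms of $\psi$ and $c_0$. On the set*
$$\mathcal U=\big\{(\lambda,\omega)\in\mathbb C^2:\ |\nu|<\tfrac12,\ \ |\omega|^2<\Lambda+1,\ \ |\lambda+i\omega|>c_0\big\}$$
*there is a holomorphic function $\mathcal R$ such that $\det\widetilde P=0$ if and only if $\nu+\mathcal R=0$. With $C=C(\psi,c_0)$, it satisfies*
$$|\mathcal R(\lambda,\omega)|\le C\sqrt\gamma,\qquad|\mathcal R(0,\omega)|\le C\gamma .$$

*Proof.* Write $\widetilde P=\nu+T+W$, where $W=\lambda(L-\ell)+\omega S+F$. On $\mathcal U$ we have $|\lambda|+|\omega|\le C\sqrt N$. Proposition 4.2 and (4.5) therefore give
$$\|Ww\|\le C\sqrt\gamma\,\|w\|_T .$$
Let $\xi$ be a unit vector spanning $\ker T$, and let $\Pi$ be the orthogonal projection onto $\xi^\perp\subset\mathcal H$. By Lemma 4.1, $\|(\nu+T)^{-1}y\|_T\le6\|y\|$ for $y\in\xi^\perp$. For small $\gamma$, a Neumann series shows that $P_1=\nu+T+\Pi W$ is invertible on $\xi^\perp$, with $\|P_1^{-1}y\|_T\le12\|y\|$.

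The Schur complement formula gives $\det\widetilde P=(\nu+\mathcal R)\det P_1$, where
$$\mathcal R=(W\xi,\xi)-(WP_1^{-1}\Pi W\xi,\xi).$$
The first term is $O(\sqrt\gamma)$ and the second is $O(\gamma)$.

The permutation of the agents induced by $\theta\mapsto-\theta$ commutes with $K_0$ and anticommutes with $S$. Since $\Lambda$ is simple, it sends $\xi$ to $\pm\xi$, so $(S\xi,\xi)=0$. At $\lambda=0$, the first term is therefore $(F\xi,\xi)=O(\gamma)$. ∎

**Proof of Theorem 2.** Fix
$$\rho=\min\Big\{\frac{\psi_*}8,\ \frac1{8(1+\psi(0))}\Big\},\qquad \delta=\min\Big\{\frac1{16},\ \frac{\psi_*\rho}4,\ \frac\rho{2C_1}\Big\},$$
$$2c_0=\sqrt{\frac{\psi(0)^2}4+\frac\delta2}-\frac{\psi(0)}2 .$$
These numbers depend only on $\psi$. Take $\gamma$ so small that Lemmas 4.3 and 4.4 apply, $|\mathcal R|<\delta/2$ on $\mathcal U$, and $C_1\sqrt\gamma<\min\{\delta,\rho/2\}$. We locate the roots of $\Delta_\omega$ according to the value of $d=\omega^2-\Lambda$.

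∘ *Case 1: $d\le-\delta$.* For $|\nu|\le\delta/2$, let
$$\lambda(\nu)=-\frac\ell2+\sqrt{\frac{\ell^2}4-d+\nu}.$$
This function is holomorphic. Since $\operatorname{Re}\sqrt\zeta\ge\sqrt{\operatorname{Re}\zeta}$ in the right half-plane, we have $\operatorname{Re}\lambda(\nu)\ge2c_0$. Hence $(\lambda(\nu),\omega)\in\mathcal U$. By Rouché's theorem, $\nu+\mathcal R(\lambda(\nu),\omega)$ has a zero in $|\nu|<\delta/2$. So $\Delta_\omega$ has a root with positive real part.

∘ *Case 2: $d\ge\delta$.* By Lemma 4.3, all roots of $\Delta_\omega$ have negative real part.

∘ *Case 3: $|d|\le\delta$.* By Lemma 4.3, every root with $\operatorname{Re}\lambda\ge0$ lies in the disc $|\lambda|<\rho$. For complex $\lambda$ and $d$ with $|\lambda|\le2\rho$ and $|d|\le2\delta$, we have $|\nu|\le3/8$ and $|\lambda+i\sqrt{\Lambda+d}|>1/2>c_0$. Thus
$$f(\lambda,d)=\lambda^2+\ell\lambda+d+\mathcal R\big(\lambda,\sqrt{\Lambda+d}\big)$$
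is holomorphic on this polydisc.

For $|\lambda|=\rho$ and $|d|\le\delta$, we have $|f-\ell\lambda|\le\psi_*\rho/2<|\ell\lambda|$. So $f(\cdot,d)$ has exactly one zero $\lambda_*(d)$ in $|\lambda|<\rho$. For real $d$, it is the only root of the real polynomial $\Delta_\omega$ in this disc, and hence it is real.

By Cauchy's estimates, after a last reduction of $\gamma$,
$$|\partial_df-1|\le\tfrac12,\qquad|\partial_\lambda f-\ell|\le\tfrac\ell2\qquad(|\lambda|\le\rho,\ |d|\le\delta).$$
Both derivatives have arguments in $[-\pi/6,\pi/6]$. Therefore the real number $\lambda_*'(d)=-\partial_df/\partial_\lambda f$ is negative.

From $\lambda_*(\lambda_*+\ell)=-d-\mathcal R$ we see that $\lambda_*(-\delta)>0>\lambda_*(\delta)$. Thus $\lambda_*$ has a unique zero $d_c\in(-\delta,\delta)$, and
$$|d_c|=\big|\mathcal R\big(0,\sqrt{\Lambda+d_c}\big)\big|\le C\gamma .$$

Set $\omega_c=\sqrt{\Lambda+d_c}$. By the three cases, $\Delta_\omega$ has a root with positive real part for $0<\omega<\omega_c$, and all its roots have negative real part for $\omega>\omega_c$. The roots of $\Delta_\parallel$ have negative real part, as shown in the proof of Theorem 1. Proposition 2.4(ii) now gives (i).

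By (i), the closed set $\Omega_\infty$ contains $[\omega_c,\infty)$. It contains $0$ by Theorem 1(i). It does not meet $(0,\omega_c)$, by Theorem 1(ii) and Proposition 2.4(i). This proves (ii).

Finally, Lemma 4.1 and (3.4) give $|\Lambda-(N-2)r_\gamma|\le\gamma$. Hence $|\omega_c^2-(N-2)r_\gamma|\le C\gamma$. Undoing the rescaling of time gives (iii). ∎

## 5. Conclusion

For $0<\sigma_r\le\sigma_a/4$, both stopping and unending flight occur in (1.1) on open sets of initial data, and almost every flock that keeps flying takes the shape of the short file. When $\sigma_r/\sigma_a\le\gamma_0$, with $\gamma_0$ independent of $N$, a single stall speed separates the unstable flights of this file from the attracting ones. Its square is given by Theorem 2 up to an error bounded uniformly in $N$.

We have not computed $\gamma_0$ or estimated the basins of attraction. It also remains open how large $\sigma_r/\sigma_a$ can be before attracting flights disappear.
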